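\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\U}{\mathsf{U}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\Tr}{\operatorname{Tr}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\title{On the finite size corrections to the random assignment problem at positive temperature}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the mean logarithm of the partition function of the $N\times N$ random assignment problem up to an error $o(1)$, at every fixed positive temperature, for independent uniform or exponential costs. Beyond the known extensive term it contains $\frac12\ln N$ and an explicit constant built from Fredholm determinants. This proves, in the bipartite case, the replica formula of M\'ezard and Parisi for the Gaussian fluctuations, in the corrected form due to Parisi and Rati\'eville. We also show that the operators representing the replica Hessian are positive at every positive temperature, apart from the Goldstone mode.
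\end{abstract}

\section{Introduction}

The replica method describes a random optimization problem at two levels. The saddle-point gives the thermodynamic limit, and the Gaussian fluctuations around it give the first finite size correction. Many predictions of the first kind are now theorems. Those of the second kind test the method more severely, because they involve the whole spectrum of a Hessian whose multiplicities have been continued to zero replicas. We prove such a prediction for the assignment problem.

Let $l_{ij}$, $1\le i,j\le N$, be independent costs, with one of two laws:
\begin{itemize}
\item[(a)] uniform on $[0,1]$ (the {\sl flat case}, for which we set $\chi=0$);
\item[(b)] exponential with mean one (the {\sl exponential case}, $\chi=1$).
\end{itemize}
With the normalization of \cite{PR}, the partition function is the sum over permutations
\begin{equation}\label{ZN}
Z_N=\sum_{\pi}\exp\Big(-\frac{N\beta}{2}\sum_i l_{i\pi(i)}\Big).
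\end{equation}

M\'ezard and Parisi found the saddle-point \cite{MP85} and then diagonalized the Hessian \cite{MP87}. Parisi and Rati\'eville \cite{PR} made two changes to that computation. They added a term coming from derivatives in the number of replicas, and they corrected the volume of the orbit of saddle-points. Their expressions hold for any $\beta$, and are evaluated as $\beta\to\infty$.

At zero temperature much has since been proved. Aldous obtained the limit $\pi^2/6$ \cite{Aldous}. The exact mean in the exponential case \cite{LW,NPS} confirms the correction $-1/N$ of \cite{PR}, and the distribution of the optimum is studied in \cite{W26,Mordant}. These results say little about the Hessian, since its determinants cancel when $\beta\to\infty$.

At positive temperature, Talagrand treated rectangular matrices at small $\beta$ \cite{Tal03}. Shkrob has recently obtained $\lim N^{-1}\ln Z_N$ for all $\beta$ \cite{Shkrob}, which determines $\E\ln Z_N$ up to $o(N)$. Our purpose is to show that, for every fixed $\beta\in(0,\infty)$ and in both cases above,
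\begin{equation}\label{intro}
\E\ln Z_N=N\phi+\tfrac12\ln N+C(\beta,\chi)+o(1),
\end{equation}
where $C(\beta,\chi)$ is the constant given by the replica computation, with both changes made in \cite{PR}. There are two difficulties.
\begin{itemize}
\item[(i)] The cavity fields are random. Small subgraph conditioning \cite{Janson}, the usual rigorous route to constant terms, compares a partition function with its mean and is not suited to this situation.
\item[(ii)] The linearized cavity equation has a marginal mode. The expansion in loops, which appears heuristically for diluted spin systems in \cite{Ferrari}, therefore diverges here.
\end{itemize}

We replace $r$ rows by independent external fields, in the spirit of \cite{Guerra,FL}. This gives the marginal mode a mass $r/N$. We compute the effect of restoring one row with an error that is summable in $r$, {\sl uniformly in $N$}. The marginal mode is controlled by an exact sum rule: precisely $r$ columns use their field. The last few rows are treated separately, and they produce the volume of the orbit.

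Section \ref{formula} states the result and section \ref{interp} introduces the interpolation. Sections \ref{many} and \ref{few} treat large and bounded $r$, and section \ref{collect} combines them. The a priori estimates and the computations on operators are in the appendix.

\section{The formula}\label{formula}

Set $\theta=2/\beta$, $\nu(dw)=\theta\,dw/w$ on $(0,1]$, and $\sigma(x)=e^x/(1+e^x)$. For a finite measure $\mu$ on $\mathbb R$, write $\mu(f)=\int f\,d\mu$ and $\mu[z]=\mu((z,\infty))$. Let $S_\mu$ be the sum of $we^x$ over a Poisson process of intensity $\nu\otimes\mu$. Equivalently, it is the sum of $e^z$ over a Poisson process of intensity $\theta\mu[z]\,dz$. Let $\T\mu$ be the law of $-\ln S_\mu$.

There is a unique probability measure $\mu_*$ with $\T\mu_*=\mu_*$ \cite[Theorem 1.1]{Shkrob}. This is all that we use from that work. Throughout, $X,X'$ are independent with law $\mu_*$, and
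\[
S=e^{-X},\qquad K=e^{X+X'},\qquad v=\theta\,\E\frac K{1+K},\qquad G(x)=-\ln\E\exp(-e^xS).
\]
With $J$ the Bessel function, put
\[
j_k(x)=\theta\int_0^{2e^{x/2}}J_{2k-1}(t)\,dt,\qquad A_k(x,y)=e^{-G(x)/2}j_k(x+y)e^{-G(y)/2}\qquad(k\ge1).
\]
Define $\tilde A$ in the same way from $\tilde\jmath(x)=\int_{-\infty}^xj_1$. These kernels act on $L^2(\mathbb R)$. Finally let $\hat G=Ge^{-G/2}$, $c_1=1$, and $c_k=(-1)^{k-1}\frac{2k-1}{k(k-1)}$ for $k\ge2$.

\begin{theorem}\label{main}
Fix $\beta\in(0,\infty)$.

(a) The operators $A_k$ and $\tilde A$ are self-adjoint and Hilbert--Schmidt. The spectrum of $A_1$ lies in $(-1,1]$ and contains $1$ as a simple eigenvalue. For $k\ge2$, $\|A_k\|<1$.

(b) In the flat and exponential cases, as $N\to\infty$,
\begin{equation}\label{result}
\E\ln Z_N=N\phi+\frac12\ln(2\pi vN)+\frac{1-v}{2v}+C_1+C_2+C_3+o(1),
\end{equation}
where $\phi=2\E\ln S-\int\E\ln(1+wK)\,\nu(dw)$ and
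\begin{align*}
C_1&=-\frac12\iint\E\ln\frac{1+(w+w')K}{(1+wK)(1+w'K)}\,\nu(dw)\nu(dw')
+\chi\theta\int\ln w\;\E\ln(1+wK)\,\nu(dw),\\
C_2&=-\frac12{\sum}'\ln(1-\lambda^2)-\frac12\sum_{k\ge2}c_k\ln\det(1-A_k^2),\\
C_3&={\sum}'\;\frac{\langle\hat G,f\rangle^2-\lambda\langle f,\tilde Af\rangle}{1-\lambda^2}.
\end{align*}
Here $\sum'$ runs over an orthonormal basis of eigenvectors, $A_1f=\lambda f$, omitting $\lambda=1$. The sum over $k$ is a convergent alternating series.
\end{theorem}

Let us compare with the notation of \cite{PR}. The constant $C_1$ is $-\beta N\Delta F^1$. The blocks of the Hessian are $1\pm A_k$, and the $c_k$ are their continued multiplicities. The constant $C_3$ is the term from derivatives in the number of replicas. The metric on the orbit has $g_0=2$ and $g_0-g_1=2v$, so that $-\beta N\Delta F^3=\frac12\ln 2v+\frac{1-v}{2v}$. The extra $\frac12\ln2$ cancels against the eigenvalue $2$ of $1+A_1$. The factor $\sqrt{2\pi N}$ is the normalization of a zero mode, which plays no role at $\beta=\infty$. This dictionary is not used in the proof.

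\medskip
We record some elementary facts about $\T$, for measures of mass at most $2$. Constants $c,C>0$ may depend on $\theta$ and change from line to line. We make constant use of the Mecke formula \cite{LP}. Measures are ordered by their tails $\mu[\cdot]$, and $\T$ reverses this order. Differentiation in the intensity gives
\begin{equation}\label{deriv}
\frac d{dt}\E f(S_{\mu+tu})=\theta\int u[z]\,\E\big[f(S_{\mu+tu}+e^z)-f(S_{\mu+tu})\big]\,dz .
\end{equation}
The identity $\E[S_\mu f(S_\mu)]=\iint we^x\,\E f(S_\mu+we^x)\,\nu(dw)\mu(dx)$ shows that $\T\mu$ has density
\begin{equation}\label{density}
\theta\int\Gamma_\mu(x,y)\,\mu(dx),\qquad \Gamma_\mu(x,y)=\Pb(S_\mu<e^{-y}\le S_\mu+e^x),
\end{equation}
and, with $f(t)=1/t$, that
\begin{equation}\label{conserv}
(\mu,\T\mu)=1,\qquad\text{where }(\mu,\mu')=\theta\iint\ln(1+e^{x+y})\,\mu(dx)\mu'(dy).
\end{equation}
The density (\ref{density}) lies between $\theta\mu[-y]\,\T\mu[y]$ and $2\theta\,\T\mu[y]$. Hence
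\begin{equation}\label{Gam}
\Gamma_\mu(x,y)\le C\,\T\mu[y]\,\sigma(x+y).
\end{equation}
A lower bound $\mu[-C]\ge c$ gives $\T\mu$ an exponential upper tail, since $S_\mu<e^{-y}$ forbids any point above $-y$. An exponential upper tail for $\mu$ gives $\T\mu$ an exponential lower tail, since $\E S_\mu^c\le\theta\int e^{cz}\mu[z]dz$ for $c\le1$. So $\mu_*$ has exponential tails, and its density is locally bounded below.

Let $\hat\nu$ be the image of $\nu\otimes\mu_*$ under $(w,x)\mapsto we^x$, and put
\[
\varphi(x)=\int\ln(1+\xi e^x)\,\hat\nu(d\xi),\qquad \psi(x)=\varphi'(x)=\theta\,\E\ln(1+e^{x+X}).
\]
Then $\mu_*(\psi)=1$ and $\mu_*(\psi')=v$. Moreover
\begin{equation}\label{psi}
c\min(1,e^x)\le\psi'(x)\le C\min(1,e^{cx}),\qquad
\E[\sigma(x+X)|X|^d]\le C_d(1+|x|)^d\psi'(x).
\end{equation}
The last bound follows by splitting at $|X|=C(1+|x|)$. It implies $\psi\le C(1+|x|)\psi'$.

\section{An interpolating family}\label{interp}

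A {\sl system} $(n,m,\tau)$ has $n$ rows and $m\ge n$ columns. Each row and each column are joined by a Poisson process of edges, whose weights $w$ have intensity $\nu/N$. Their sum is denoted $W_{ij}$. Each column also carries a Poisson process of {\sl field points}, whose weights $\xi$ have intensity $\tau\hat\nu/N$. A configuration matches every row through an edge, and each of the $m-n$ remaining {\sl free} columns to one of its field points. Its weight is the product of the weights used, and $Z$ is the total weight. Set
\[
\Phi_r=\E\ln Z(N-r,N,r),\qquad s=1-r/N,\qquad \phi_0=\E\ln S-\mu_*(\varphi).
\]
Then $\Phi_N=N\E\ln S$, while $\Phi_0$ is a Poisson version of $\E\ln Z_N$.

A superscript denotes the deletion of vertices. For vertices $j\ne o$ put
\[
X_j=\ln(Z^j/Z),\qquad X_j^o=\ln(Z^{oj}/Z^o),\qquad X_o^o=-\infty,
\]
and define
\[
\mu=\frac1N\sum_{\rm columns}\delta_{X_j},\qquad \rho=\frac1N\sum_{\rm rows}\delta_{X_i},\qquad \rho^+=\rho+\frac\tau N\mu_*,\qquad u=\mu-\mu_*,\qquad u'=\rho^+-\mu_* .
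\]
Expanding $Z$ along a vertex shows that a new row has $X$ with conditional law $\T\mu$. For a new column the law is $\T\rho^+$.

The Heilmann--Lieb identity \cite{HL} reads $Z^oZ^j-ZZ^{oj}=\sum_P(-1)^{|P|}W(P)(Z^P)^2$. The sum is over paths from $o$ to $j$, with $|P|$ edges and weight $W(P)$. It gives a {\sl monotonicity}: deleting a vertex lowers every $X_j$ on its own side and raises every $X_j$ on the other side. A new field point $\xi$ at a column $o$ is used with probability $q=\sigma(X_o+\ln\xi)$, and acts as a partial deletion:
\begin{equation}\label{addfield}
e^{X_j}\longmapsto(1-q)e^{X_j}+qe^{X_j^o}.
\end{equation}

Call a variable $Y$ {\sl tame} if $\|Y\|_p\le(Cp)^C$ for all $p\ge1$, and {\sl $r$-tame} if $\|Y\|_p\le(Crp)^C$. Call an event {\sl overwhelming} if it fails with probability at most $Ce^{-r^c}$. The constants never depend on $N$ or $r$. A system is {\sl close} if its parameters differ from $(N-r,N,r)$ by $O(\sqrt r)$. We take $N$ large, and $r_0$ denotes a large constant. The next two statements are proved in appendix \ref{apriori}.

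\begin{lemma}\label{crude}
(a) In a square system with $N/4\le n\le2N$, let $K_{ij}=Z^{ij}/Z$ for a row $i$ and a column $j$. Then $\ln K_{ij}$ is tame. The mean number of edges with $w<e^{-t}$ in the Gibbs matching is at most $Cne^{-t^c}$.

(b) Let $N/3\le n<m\le2N$, $m-n\le3r$ and $r/2\le\tau\le2r$. For a set $U$ of $m-n$ columns, $\ln(Z/Z^U)$ is $r$-tame. In these systems, and in all close systems with $r\ge r_0$, every $X_j$ is $r$-tame.
\end{lemma}

\begin{proposition}\label{weak}
In a close system with $r_0\le r\le N$ every $X_j$ is tame, and with overwhelming probability
\begin{equation}\label{weaklaw}
\sup_z\big(|u[z]|+|u'[z]|\big)\le r^{-c}.
\end{equation}
\end{proposition}

\section{Many free columns}\label{many}

Consider a chain or a ring with $\ell$ edges. Give its vertices independent monomer weights distributed as $S$, and let $Z$ be its monomer-dimer partition function. Let $D_eY$ be the value of $Y$ minus its value at $w_e=0$, and set
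\[
[Y]=\int\E\Big(\prod_eD_e\Big)Y\;\prod_e\nu(dw_e),\qquad
\Theta_\ell=[\ln Z_{{\rm ring},\ell}]-\ell\,[\ln Z_{{\rm chain},\ell}].
\]
The integrals converge absolutely, because the multiple difference of $\ln Z$ is at most $2^\ell\min_{e=ij}\ln(1+w_e/S_iS_j)$ in modulus. This section proves the following estimate.

\begin{proposition}\label{increment}
Uniformly for $r_0\le r\le N$,
\[
\Phi_{r-1}-\Phi_r=\phi_0+\frac1{2N}\sum_{\ell=2,4,\ldots}s^{\ell/2-1}\Theta_\ell+O\Big(\frac1{r\ln^2r}\Big).
\]
\end{proposition}

In this section the parameters differ from $(N-r,N,r)$ by $O(\ln^2r)$. We write $\omega$ for any quantity that is $O(r^{-1}\ln^{-D}r)$ for every $D$. Let $B=(\ln r)^C$, with $C$ so large that the tame variables we meet exceed $B$ with probability less than $r^{-20}$. The quantities averaged below are bounded by polynomials in tame variables, of degree $O((\ln\ln r)^2)$ and with coefficients $r^{o(1)}$. At a cost $O(r^{-2})$ we may therefore restrict these variables to $[-B,B]$ and assume (\ref{weaklaw}). We do so without further comment.

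\subsection{Response to the deletion of a vertex}

Call $F(a,b,b')$ {\sl regular} if it is smooth, vanishes for $b=b'$, has a limit as $b'\to-\infty$, and if $F$ and each of its derivatives are polynomially bounded in $\Omega=1+|a|+|b|+b'_+$. All estimates below are uniform over families with common bounds. For a fixed vertex $o$ put
\[
\cR[F]=\frac1N\E\sum_{j\ \rm column}F(X_o,X_j,X_j^o),
\]
and let $\cR'[F]$ be the same sum over rows. When needed, a subscript gives the type of $o$. Attaching a new vertex to $j$ is described by the operators
\begin{align}
Lg(x)&=\int\E\big[g(-\ln(S+we^x))-g(-\ln S)\big]\,\nu(dw),\nonumber\\
\cL F(a,b,b')&=\int\E F(a_1,b_1,b_1')\,\nu(dw),\label{defL}
\end{align}
where $b_1=-\ln(S+we^b)$, $b_1'=-\ln(S+we^{b'})$ and $a_1=a+b_1-b_1'$. We set $\cE_\ell[F]=\E\,\cL^\ell F(X,X,-\infty)$. This is the integral of $F(X_0,X_\ell,X_\ell^0)$ over chains $0,\ldots,\ell$.

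The marginal modes are the functions
\[
F^\gamma(a,b,b')=\int\gamma\Big(a+\ln\frac{1+\xi e^{b'}}{1+\xi e^b}\Big)\big[\sigma(b+\ln\xi)-\sigma(b'+\ln\xi)\big]\,\hat\nu(d\xi).
\]
They are regular when $\gamma$ is smooth with polynomially bounded derivatives. From $\int\xi\,\E f(S+\xi)\,\hat\nu(d\xi)=\E[Sf(S)]$ one gets
\begin{equation}\label{modes}
\cL F^\gamma=-F^\gamma,\qquad \cE_0[F^\gamma]=\E\gamma(X),\qquad L\psi=-\psi .
\end{equation}
Deleting $o$ changes the number of free columns by exactly one. The Mecke formula for the field points turns this into the sum rule
\begin{equation}\label{sumrule}
\tau\,\cR[F^\gamma]=\pm\E\gamma(X_o),
\end{equation}
with sign $+$ for a column and $-$ for a row. All other modes decay, as we show in appendix \ref{mixapp}:

\begin{lemma}\label{mixing}
(a) Let $g$ be the indicator of a half-line, or be smooth with polynomially bounded derivatives. Then $|(L^\ell g)'|\le C(1+|x|)^C\psi'$ for $\ell\ge1$. There is a constant $\gamma=O(1)$, linear in $g$, such that $|(L^\ell g)'-(-1)^\ell\gamma\psi'|\le Ce^{-c\ell}\psi'$ for $\ell\ge3$. For smooth $g$, each higher derivative converges exponentially too, with a polynomial weight.

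(b) Let $F$ be regular and $\gamma(a)=v^{-1}\int\partial_bF(a,z,z)\,\mu_*(dz)$. Then
\[
|\cL^\ell F-(-1)^\ell F^\gamma|\le Ce^{-c\ell}\,\Omega^C\min(1,|b-b'|).
\]
\end{lemma}

\begin{lemma}\label{influence}
For any two distinct vertices, $\E|X_j-X_j^o|\le B^C/r$.
\end{lemma}

\begin{proof}
By monotonicity and (\ref{sumrule}) with $\gamma=1$, we have $\E\int\psi'(z)|(\mu-\mu^o)[z]|\,dz=1/\tau$. Let $j$ be a row, and condition on the system without it. The sign of $X_j-X_j^o$ is fixed. By (\ref{deriv}), the conditional mean of its modulus is
\[
\int_0^1dt\int|(\mu-\mu^o)[z]|\;\theta\,\E\ln(1+e^z/S_{\mu_t})\,dz,\qquad \mu_t=t\mu+(1-t)\mu^o .
\]
Now
\[
\E\ln(1+e^z/S_\mu)=\int(1-e^{-e^{z+x}})e^{-G_\mu(x)}dx,\qquad G_\mu(x)=\theta\int(1-e^{-e^{x+y}})\mu[y]\,dy .
\]
By (\ref{weaklaw}), $G_{\mu_t}(x)\ge G(x)-1$ for $x\le B$, and $G_{\mu_t}(x)\ge cx$ for $x>B$. The ranges $x>B$ and $|z|>B$ are thus negligible. On the rest, the kernel is at most $e\psi(z)\le CB\psi'(z)$. This settles the rows.

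For a column $j$ use the same formula with $\rho^+$. Bound the kernel by $CB$, and apply the result for rows. The vertex $o$ itself contributes at most $B^C/N$.
\end{proof}

\begin{lemma}\label{response}
For regular $F$,
\[
\cR[F]=\frac1N\sum_\ell s^{\lfloor\ell/2\rfloor}\cE_\ell[F]+\omega,
\]
where $\ell\ge0$ is even if $o$ is a column and odd if $o$ is a row.
\end{lemma}

\begin{proof}
Say that $F$ has size $(A,d)$ if its derivatives of order at most two are bounded by $A\Omega^d$, and $|\partial_a^2F|\le A\Omega^d|b-b'|$. A derivative in $b$ of the integrand in (\ref{defL}) brings a factor $we^b/(S+we^b)$, and similarly for $b'$. Without such a derivative, the integrand is bounded by a polynomial times $|b_1-b_1'|$. These factors are $\nu$-integrable, so $\cL F$ has size $(A(Cd)^{Cd},d+2)$. After $O((\ln\ln r)^2)$ steps we still have $AB^d=r^{o(1)}$. For functions of such size we claim that
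\begin{equation}\label{step}
\begin{aligned}
\cR[F]&=N^{-1}\cE_0[F]\,1_{o\ \rm column}+\cR'[\cL F]+O(r^{-1-c}),\\
\cR'[F]&=N^{-1}\cE_0[F]\,1_{o\ \rm row}+s\,\cR[\cL F]+O(r^{-1-c}),
\end{aligned}
\end{equation}
where the systems on the right have one column, respectively one row, fewer.

The first terms come from $j=o$. For a column $j\ne o$, condition on the system without $j$, and write $a=X_o$, $b_i=X_i$, $b_i'=X_i^o$ in that system. Let $\Sigma$ be the total field of $j$ plus the sum of $we^{b_i}$ over its edges. Define $\Sigma'$ likewise with $b_i'$. The term to be averaged is
\[
\hat F(\Sigma,\Sigma')=F\big(a+\ln(\Sigma'/\Sigma),-\ln\Sigma,-\ln\Sigma'\big).
\]
Switch each edge from $b_i$ to $b_i'$ at an independent uniform time in $[0,1]$. This gives a monotone path $\Sigma_t$ from $\Sigma$ to $\Sigma'$. As $\hat F(\Sigma,\Sigma)=0$, the Mecke formula yields
\[
\E\hat F(\Sigma,\Sigma')=\frac1N\sum_i\int_0^1dt\int\nu(dw)\int_{b_i}^{b_i'}dz\;\partial_z\,\E\hat F(\Sigma+we^{b_i},\Sigma_t+we^z).
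\]
If both $\Sigma$ and $\Sigma_t$ are replaced by $S$, the summand becomes $\cL F(a,b_i,b_i')$.

By (\ref{deriv}) and (\ref{weaklaw}), the conditional laws of $\ln\Sigma$ and $\ln\Sigma'$ are within $r^{-c}$ of that of $\ln S$ in Wasserstein distance. Since $\Sigma$ and $\Sigma'$ are ordered, $\E|\ln(\Sigma'/\Sigma)|$ is a difference of means. So there is a coupling in which $\E(|\ln(\Sigma/S)|+|\ln(\Sigma_t/S)|)=O(r^{-c})$. The gradient of the integrand in $(\ln\Sigma,\ln\Sigma_t)$ is at most $r^{o(1)}we^z/(\Sigma_t+we^z)$. The replacement therefore costs $r^{-c+o(1)}|b_i-b_i'|$ for $i\ne o$, and $r^{-c+o(1)}$ for $i=o$. Lemma \ref{influence} gives the first line of (\ref{step}). The second is proved in the same way, the number of rows being $sN+O(\ln^2r)$. If no row is left to delete, then $s=O(N^{-1}\ln^2r)$, and the second line holds trivially without deletion.

Apply (\ref{step}) $2h$ times, with $h=\lceil(\ln\ln r)^2\rceil$. This produces the terms $\ell<2h$ and a remainder $s^h\cR[\cL^{2h}F]$. By Lemmas \ref{mixing} and \ref{influence} and by (\ref{sumrule}), the remainder is $\pm s^h\E\gamma(X)/r+\omega$. By (\ref{modes}) and Lemma \ref{mixing}, $\cE_\ell[F]=(-1)^\ell\E\gamma(X)+O(e^{-c\ell})$. Since $N(1-s)=r$, the terms $\ell\ge2h$ of the series add up to the same value.
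\end{proof}

\subsection{Fluctuations of the order parameter}

The second derivative of $\mu\mapsto\E\ln S_\mu$ at $\mu_*$ is the kernel
\begin{equation}\label{H0}
H_0(x,y)=\iint\E\ln\frac{S\,(S+we^x+w'e^y)}{(S+we^x)(S+w'e^y)}\,\nu(dw)\nu(dw').
\end{equation}
We need $\E(u\otimes u)(H_0)$. Let $L$ act on the first variable of a kernel $H$ with $H(x,-\infty)=0$, and put
\begin{gather*}
\bar H(x,y)=H(x,y)-\mu_*(H(\cdot,y)),\qquad F_H(a,b,b')=\bar H(a,b)-\bar H(a,b'),\\
V=\E\int_{-B}^B(u[z]^2+u'[z]^2)\,dz .
\end{gather*}
For the kernels used below we have
\begin{equation}\label{cov}
\begin{aligned}
\E(u\otimes u)(H)&=\cR_{\rm col}[F_H]+\E(u'\otimes u)(LH)+O(r^{-1-c}+r^{-c}V),\\
\E(u'\otimes u)(H)&=s\cR_{\rm row}[F_H]+s\,\E(u\otimes u)(LH)+O(r^{-1-c}+r^{-c}V),
\end{aligned}
\end{equation}
where the last two terms of each line refer to the system without $o$.

Indeed, by exchangeability the first left side is $\E\,u(\bar H(X_o,\cdot))+O(r^{-1-c})$, with $o$ a column. Write $u=(\mu-\mu^o)+u^o$. The first part gives $\cR_{\rm col}[F_H]$. In the second, average over the edges and the field of $o$. This gives $\E((\T\rho^+-\mu_*)\otimes u)(H)$ in the smaller system. Expand $\T(\mu_*+u')$ by (\ref{deriv}). The linear term is the one displayed.

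The remainder integrates $u'[z_1]u'[z_2]$ against a second difference, which we bound by first differences in the smaller increment. This bound is $B^C$, and it decays exponentially as $\min z_i\to-\infty$. For an indicator, the decay holds because the density bound and the tail bound give $\sup_t\Pb(t\le S_\mu\le t+\epsilon)\le C\epsilon^c$. The remaining factor $u$ supplies $r^{-c}$. The second line of (\ref{cov}) is identical, and is trivial when no row is left. The same argument applies with $u'$ as second factor and $\cR'$ in place of $\cR$.

The marginal direction is again fixed by the number of free columns. For $i=0,1$ let
\[
F_{h,i}(a,b,b')=\int q^i\big[h\big(\ln((1-q)e^b+qe^{b'})\big)-h(b)\big]\,\hat\nu(d\xi),\qquad q=\sigma(a+\ln\xi).
\]
This function is regular when $h$ is smooth with polynomially bounded derivatives. The probabilities of use of the field points add up to $m-n$. Multiply this identity by $u(h)$, and apply the Mecke formula and (\ref{addfield}). The result is
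\begin{equation}\label{sumrule2}
\E[u(\psi)u(h)]=-\frac mN\cR_{\rm col}[F_{h,1}]+\frac{m-n-\tau}\tau\,\E u(h).
\end{equation}
The last term is $O(r^{-1-c})$. Again $u(h)$ may be replaced by $u'(h)$, and $\cR$ by $\cR'$.

We first bound $V$. Take $H=1_{x>z}1_{y>z}$, iterate (\ref{cov}) about $2\ln^2r$ times, ending with first factor $u$, and integrate over $|z|\le B$. By Lemmas \ref{mixing}(a) and \ref{influence}, each response term contributes at most $B^C/r$. In the last term, the function of $x$ is a bounded multiple of $\psi$ up to a negligible error. So (\ref{sumrule2}) applies, and gives $B^C/r$ too, because (\ref{addfield}) moves $X_j$ by at most $|X_j-X_j^o|$. Thus $V\le B^C/r+r^{-c}V'$, where $V'$ is the maximum of $V$ over the systems met. After a bounded number of iterations,
\begin{equation}\label{Vbound}
V\le B^C/r .
\end{equation}
In particular the errors in (\ref{cov}) are $O(r^{-1-c})$.

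By Lemma \ref{mixing}(a) we can write $H_0=\psi\otimes h+H_1$, where $L^jH_1$ and its derivatives tend to zero exponentially. Treat $\psi\otimes h$ by (\ref{sumrule2}), and $H_1$ by $2\lceil\ln^2r\rceil$ iterations of (\ref{cov}). Lemma \ref{response} then gives
\begin{equation}\label{Xi}
\E(u\otimes u)(H_0)=\Xi(s)/N+\omega,
\end{equation}
with a function $\Xi$ of $s$ alone. To identify it, fix a rational $s<1$ and let $N\to\infty$. Now (\ref{cov}) can be iterated on $H_0$ itself, since the remainder carries a factor $s^{\ln^2r}$. We obtain
\begin{equation}\label{Xi2}
\Xi(s)=\sum_{p\ge0}s^p\sum_{j+\ell=2p}\cE_\ell[F_{L^jH_0}].
\end{equation}

\subsection{Rings and chains}

Start from the system $(N-r,N,r-1)$. Adding a row leads to $\Phi_{r-1}$. By Taylor's formula, (\ref{weaklaw}) and (\ref{Vbound}), it increases $\E\ln Z$ by
\[
\E\ln S_\mu=\E\ln S+\E u(\varphi)+\tfrac12\E(u\otimes u)(H_0)+\omega .
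\]
Raising $\tau$ by one instead leads to $\Phi_r$. We have $\partial_\tau\E\ln Z=\E\mu(\varphi)$ and $\partial_\tau\E\mu(\varphi)=\cR_{\rm col}[F_{\varphi,0}]$. The terms $\E u(\varphi)$ cancel in the difference, and
\begin{equation}\label{inc}
\Phi_{r-1}-\Phi_r=\phi_0+\frac1{2N}\sum_{p\ge0}s^p\Big(\sum_{j+\ell=2p}\cE_\ell[F_{L^jH_0}]-\cE_{2p}[F_{\varphi,0}]\Big)+\omega .
\end{equation}

It remains to recognize $\Theta_{2p+2}$. On a chain $0,\ldots,k$ with first edge $e$,
\[
D_eH(X_0,X_k)=\big[H(X_0,X_k)-H(X_0,X_k^0)\big]+\big[H(X_0,X_k^0)-H(-\ln S_0,X_k^0)\big].
\]
The first bracket vanishes when any other edge is removed. The second, integrated over $w_e$ and $S_0$, is $LH(X_1^0,X_k^0)$. By induction, the inner sum in (\ref{inc}) would equal $[H_0(X_0,X_{2p})]$ if $F_H$ were defined without centering. Closing the chain through one more vertex adds $\ln(S+we^{X_0}+w'e^{X_{2p}})$ to $\ln Z$. Hence $[H_0(X_0,X_{2p})]=[\ln Z_{{\rm ring},2p+2}]$.

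The centering subtracts $2p+1$ terms $(\mu_*\otimes\mu_*)((L^j\otimes L^\ell)H_0)$. Each describes two chains joined through a vertex, and equals $[\ln Z_{{\rm chain},2p+2}]$. Finally $\cE_{2p}[F_{\varphi,0}]=\mu_*(L^{2p+1}\varphi)$ has this value too, since a field point is the same as an edge to a new vertex. Proposition \ref{increment} follows. \qed

\section{Few free columns}\label{few}

\begin{proposition}\label{goldstone}
For fixed $M\ge1$ the difference $\Phi_0-\Phi_M$ has a limit as $N\to\infty$. As $M\to\infty$ this limit is
\[
M\phi_0+\frac12\ln(2\pi vM)+\frac{1-v}{2v}+o(1).
\]
Moreover, in the system $(N,N,0)$ the empirical law of the $K_{ij}$ converges in probability to the law of $K$.
\end{proposition}

\subsection{Factorization of the minors}

For a doubly stochastic $n\times n$ matrix $p$ put
\[
\mathcal H(p)=\sum_{ij}\big[-p_{ij}\ln p_{ij}+(1-p_{ij})\ln(1-p_{ij})\big],\qquad
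\mathcal B(p)=\mathcal H(p)+\sum_{ij}p_{ij}\ln W_{ij}.
\]
We quote two results on nonnegative matrices $W$. First, $\max\mathcal B\le\ln\operatorname{per}W$ \cite{Gurvits}. Second, if the support graph of $W$ has girth at least $g$, then $\ln\operatorname{per}W\le\max\mathcal B+\epsilon_gn$, where $\epsilon_g\to0$ as $g\to\infty$ \cite{DJ}.

We also need a quantitative form of the concavity of $\mathcal H$, which is due to Vontobel \cite{Vontobel}. For one row $(p_j)$ and a direction $(p_jz_j)$ of sum zero, minus the second derivative is
\begin{equation}\label{concave}
\sum_j\frac{p_j}{1-p_j}\sum_{\{k,l\}\not\ni j}p_kp_l(z_k-z_l)^2\ \ge\ \delta(p)\sum_jp_jz_j^2\ \ge\ \delta(p)\Big(\sum_jp_j|z_j|\Big)^2 .
\end{equation}
Here $\delta(p)$ is one minus the two largest entries, a concave function of $p$. Applying the second quoted result to all weights, and using concave duality, we get the following. A law on the perfect matchings of a graph of girth at least $g$, with marginals $p$, has entropy at most $\mathcal H(p)+\epsilon_gn$.

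Consider a square system with $n=N-O(1)$ and Gibbs marginals $p$. Condition the Gibbs permutation on any event of probability at least $\epsilon$, and let $p'$ be the new marginals. Call an entry bad if $W_{ij}<e^{-t}$, or if it lies on a cycle shorter than $g$ in the graph of entries $W_{ij}\ge e^{-t}$. By the Gibbs inequality, the set of bad entries used has entropy at most
\[
\sum_{\rm bad}\big(\epsilon^{-1}p_{ij}\ln_+(1/W_{ij})+\min(1,W_{ij})\big).
\]
By Lemma \ref{crude}(a) and a count of short cycles, the mean of this bound is at most $C\epsilon^{-1}ne^{-t^c}+O_{t,g,\epsilon}(1)$. Condition on the bad entries used, apply the entropy bound, and average using concavity. Since $t$ and $g$ are arbitrary, we find $\mathcal B(p')\ge\ln Z-o(N)$ in probability, uniformly over the conditioning events. The same holds for $p$.

On the other hand $\mathcal B(\frac{p+p'}2)\le\ln Z$. So (\ref{concave}) gives $\sum_i\delta(p_i)\|p_i-p_i'\|_1^2=o(N)$, where $p_i$ is the $i$-th row. An added edge of weight $w$ is used with probability $wK_{ij}/(1+wK_{ij})$, and $\ln K_{ij}$ is tame. By the Mecke formula, the three heaviest edges of a row thus have marginals bounded away from zero in probability. The same is then true of $\delta(p_i)$, and
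\[
\sum_i\|p_i-p_i'\|_1=o(N).
\]

Take for the event the use of a given entry. It follows that the absolute Gibbs covariances, summed over pairs of edges of weight at least $1/2$, have mean $o(N^2)$. Two edges added at $(1,1)$ and $(2,2)$ have covariance
\[
\frac{ww'K_{11}(K_{22}'-K_{22})}{(1+wK_{11}+w'K_{22}+ww'K_{11}K_{22}')^2},
\]
where $K'$ refers to the system without row $1$ and column $1$. By the Mecke formula and tameness, $K_{22}'/K_{22}\to1$ in probability. So deleting a bounded number of rows, and as many columns, changes $K_{ij}$ by a factor $1+o(1)$.

Let $b_j=K_{Nj}$ in the full $N\times N$ system, and keep only its first $N-M$ rows. If two sets $U,U'$ of $M$ columns differ by the exchange of $j$ and $j'$, then $Z^U/Z^{U'}$ equals $K_{Nj}/K_{Nj'}$ in a square subsystem. Therefore, for sets chosen independently of the edges,
\begin{equation}\label{factor}
Z^U/Z^{U'}=(1+o(1))\prod_{j\in U}b_j\Big/\prod_{j\in U'}b_j\quad\text{in probability.}
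\end{equation}

We now identify the $b_j$. Fix $r$. By Lemma \ref{crude}(b) and the Mecke formula, the mean number of used field points with $\xi<\epsilon$ tends to zero with $\epsilon$, uniformly in $N$. The other field points are bounded in number, in probability, and they sit on independent uniform columns. So (\ref{factor}) shows that in the system $(N-r,N,r)$
\[
X_j-X_1-\ln(b_j/b_1)\to0\quad\text{in probability.}
\]
The $b_j$ do not depend on $r$. Use Proposition \ref{weak} and exchangeability, and let $r\to\infty$. We conclude that the ratios $b_j/b_1$ converge jointly in law to the ratios of independent copies of $e^X$.

These ratios are independent of row $N$, and $1/K_{N1}=\sum_jW_{Nj}b_j/b_1$. Light edges are negligible by Lemma \ref{crude}(a). Hence $K_{N1}$ converges in law to $K$. For two entries in distinct rows and columns, (\ref{factor}) lets us compute both families of ratios with the two rows deleted. The two limits are then independent. This proves the last assertion of the proposition.

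\subsection{The volume of the orbit}

Let $Z_{(n)}$ be the partition function of the square system of size $n$. Lemma \ref{crude} provides uniform integrability, so the preceding limits give
\[
\Phi_0-\E\ln Z_{(N-M)}\to2M\,\E\ln S,\qquad
\Phi_M-\E\ln Z_{(N-M)}\to\E\ln e_M+M\,\E\ln S .
\]
Here $e_M$ is the $M$-th elementary symmetric function of a Poisson process $(y_a)$, whose intensity is $M$ times the image of $\nu\otimes{\rm law}(K)$ under multiplication.

Let $\Lambda(t)=\sum_a\ln(1+e^ty_a)-Mt$, with minimum at $t_*$. Then $e_Me^{-\Lambda(t_*)}$ is the probability that a sum of independent Bernoulli variables, with mean $M$ and variance $\Lambda''(t_*)$, equals $M$. By the local limit theorem \cite{Pitman}, this probability is $(2\pi\Lambda''(t_*))^{-1/2}(1+o(1))$, uniformly as the variance grows.

We have $\E\Lambda(0)=M\mu_*(\varphi)$, $\E\Lambda'(0)=0$, $\operatorname{Var}\Lambda'(0)=M(1-v)$ and $\E\Lambda''(0)=Mv$. Outside an event of probability $e^{-M^c}$, both $|\Lambda'(0)|$ and $|\Lambda''(0)-Mv|$ are at most $M^{2/3}$. Since $|\Lambda'''|\le\Lambda''$, we then have
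\[
\Lambda''(t_*)=(1+o(1))Mv,\qquad \Lambda(0)-\Lambda(t_*)=(1+o(1))\frac{\Lambda'(0)^2}{2Mv}.
\]
The exceptional event is negligible, because $\Lambda(0)$ and $\ln e_M$ are $M$-tame. Thus
\[
\E\ln e_M=M\mu_*(\varphi)-\frac12\ln(2\pi vM)-\frac{1-v}{2v}+o(1),
\]
which proves Proposition \ref{goldstone}. \qed

\section{Proof of the theorem}\label{collect}

In appendix \ref{traces} we prove the following.

\begin{lemma}\label{spectral}
The operators $A_k$ and $\tilde A$ are Hilbert--Schmidt. For even $\ell\ge2$, $\Tr A_k^\ell$ decreases to $0$ as $k\to\infty$, and
\begin{equation}\label{Theta}
\Theta_\ell=\sum_{k\ge1}c_k\Tr A_k^\ell+\ell\,{\sum}'\big(\lambda^{\ell-2}\langle\hat G,f\rangle^2-\lambda^{\ell-1}\langle f,\tilde Af\rangle\big).
\end{equation}
The spectrum of $A_1$ is as stated in Theorem \ref{main}.
\end{lemma}

Since $\Tr A_1^\ell\to1$, we have $\|A_k\|\le1$ for all $k$. Along even $\ell$, $\Tr A_k^\ell$ tends to $1$ for $k$ up to some finite $k_0$, and to $0$ for $k>k_0$. The series in (\ref{Theta}) alternates, with decreasing terms from $k=2$ on. So $\Theta_\ell$ converges exponentially fast to
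\[
\Theta_\infty=c_1+\cdots+c_{k_0}=(-1)^{k_0-1}/k_0 .
\]

In what follows, $o(1)$ refers to $N\to\infty$ followed by $M\to\infty$. Proposition \ref{increment} gives
\[
\Phi_M-\Phi_{2M}=M\phi_0+\tfrac12\Theta_\infty\ln2+o(1).
\]
Comparison with Proposition \ref{goldstone} forces $\Theta_\infty=1$. Hence $k_0=1$, which completes part (a).

Now sum Proposition \ref{increment} over $M<r\le N$. The errors are summable, and the exponentially small differences $\Theta_\ell-1$ give a Riemann sum. We get
\[
\Phi_M-\Phi_N=(N-M)\phi_0+\frac12\ln\frac NM+\sum_{\ell=2,4,\ldots}\frac{\Theta_\ell-1}\ell+o(1).
\]
By (\ref{Theta}), the last series is $C_2+C_3$. The sums over $k$ and $\ell$ may be exchanged, because the remainder of the alternating series is bounded by its first term. Adding Proposition \ref{goldstone} and $\Phi_N=N\E\ln S$, we see that $M$ drops out:
\[
\Phi_0=N\phi+\frac12\ln(2\pi vN)+\frac{1-v}{2v}+C_2+C_3+o(1).
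\]
Finally, appendix \ref{transfer} shows that $\E\ln Z_N-\Phi_0\to C_1$. This proves Theorem \ref{main}. \qed

\section{Conclusion}

For flat or exponential costs and at any fixed positive temperature, the Gaussian fluctuations in replica space give the exact constant term of $\E\ln Z_N$. Each ingredient has a probabilistic meaning. The sector with $k$ distinguished replicas measures the $k$-th power of the contraction factor around a ring. The continued multiplicities are the Taylor coefficients of $(1-x)\ln(1+x)$. The volume of the orbit comes from a local limit theorem for the number of free columns.

Our estimates are not uniform as $\beta\to\infty$. Part (a) of the theorem also gives the positivity of the Hessian blocks $1-(-1)^kA_k$ of the non bipartite problem. We have not proved the analogue of part (b) for that problem, where the monotonicity of section \ref{interp} fails.

\bigskip
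\begin{center}{\bf APPENDIX}\end{center}
\appendix

\section{A priori estimates}\label{apriori}

We use the following remark several times. Let $w_1>w_2>\cdots$ be a Poisson process of intensity $b\nu$, and let the variables $(Y_a)_+$ be uniformly tame, with any dependence. If $b\le C$, then
\begin{equation}\label{tamesum}
\sum_a\ln(1+w_ae^{Y_a})\quad\text{is tame.}
\end{equation}
The same holds for $r$-tameness if $b\le Cr$. Indeed, the $a$-th term is at most $C(1+(Y_a)_+)^3(1-\ln w_a)^{-2}$. Since $-\ln w_a$ has a gamma law, $\sum_a\|(1-\ln w_a)^{-2}\|_{2p}\le C(p+b)$.

\subsection{Proof of Lemma \ref{crude}}

(a) We use short augmenting paths, as in \cite{Tal95,Shkrob}. Call $-\ln w$ the length of an edge. Let $t$ be large, and put $\Lambda_h=\ln(en/h)$. By a union bound, the following hold with probability at least $1-C\exp(-ct^{1/10})$:
\begin{itemize}
\item $\sum_e\sqrt{w_e}\le tn$;
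\item for each $h\le\lceil n/2\rceil$, any $h$ vertices on one side have at least $3h/2$ neighbours through edges of length at most $t^{1/10}\Lambda_h$.
\end{itemize}
Consider a partial matching that misses $h$ rows. The sets reached by alternating paths from the unmatched rows, and from the unmatched columns, grow geometrically until they meet. So there is an augmenting path with at most $C\Lambda_h$ new edges, each of length at most $t^{1/10}\Lambda_h$.

Let a perfect matching $\pi$ have at least $k$ edges of length at least $t$. Remove $k$ of them and complete by such paths, obtaining $\pi'$. The added edges have total length at most $Ct^{1/10}k\Lambda_k^2$. The set $D$ of edges of $\pi$ removed at some stage has at most $Ck\Lambda_k$ elements, and weight at most $e^{-tk/2}\prod_D\sqrt{w_e}$. The pair $(\pi',D)$ determines $\pi$. Summing over $D$, the Gibbs probability of all such $\pi$ is at most
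\[
\exp\big(-tk/2+Ct^{1/10}k\Lambda_k^2+Ck\Lambda_k(\Lambda_k+\ln t)\big).
\]
For $k=\lceil n\exp(-t^{1/10})\rceil$ this is at most $e^{-t/4}$. The bound on the mean number of long edges follows.

By the Mecke formula that mean equals $\theta n^2N^{-1}\E\ln(1+e^{-t}K_{11})$. So $(\ln K_{11})_+$ is tame. For the negative part, write $1/K_{11}=W_{11}+\sum_{i,j>1}W_{1j}W_{i1}K'_{ij}$ and apply (\ref{tamesum}) twice.

(b) If $U$ and $U'$ differ by one exchange, $Z^U/Z^{U'}$ is a ratio of two variables of type $K$, so its logarithm is tame. Hence $\ln(Z^U/Z^{U'})$ is $r$-tame for any $U'$ independent of the edges. Divide the columns into $m-n$ nearly equal groups, and take the largest field point in each. The columns of these points form a set $U'$, which gives the lower bound on $Z/Z^U$.

For the upper bound, write $Z=f(x)$ as a polynomial in the total fields $x_j$. By monotonicity,
\[
f(x)\le f(1_U+x)\le Z^U\prod_a(1+\xi_aR_{j(a)}),\qquad R_j=\partial_j\ln f(1_U),
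\]
where $j(a)$ is the column of the field point $a$. Each $R_j$ is $1$ or a sum of $m-n$ exchange ratios, so (\ref{tamesum}) applies. Comparing two neighbouring systems shows that $X_j$ is $r$-tame.

A close system with $n<N/3$ has $r\ge N/2$. There all $\ln W_{ij}$ and $\ln x_j$ are $r$-tame, and so is $\ln Z$. \qed

\subsection{Proof of Proposition \ref{weak}}

All bounds on random measures below hold with overwhelming probability, for each close system. Let $k=\lceil\sqrt r\rceil$. If $Q$ is a sum of adapted jumps in $[0,1]$ with compensator $\Lambda$, then $\E\exp(tQ-(e^t-1)\Lambda)\le1$ for all real $t$. Taking $t=\pm r^{-1/8}$ gives
\begin{equation}\label{mart}
|Q-\Lambda|\le r^{-1/8}\Lambda+r^{1/4}.
\end{equation}
We apply this twice to the same $Q$, once in each direction of time.

{\sl Step 1: the sum rule.} Let the field points arrive as the intensity $t$ grows from $\tau$ to $\tau+k$. Let $Q$ be the sum of their probabilities of use on arrival. The forward compensator is $\int\mu_t(\psi)\,dt$. Backward in time each point leaves at rate $1/t$, so the compensator is $\int(m-n)\,dt/t$. Now $\mu_t(\psi)$ decreases in $t$. Using also the interval $[\tau-k,\tau]$, we get
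\begin{equation}\label{gauge}
\mu(\psi)=1+O(r^{-1/8}).
\end{equation}

{\sl Step 2: approximate cavity equations.} Add $k$ columns one at a time, and let $Q$ count those whose $X$ exceeds $y$ on arrival. The forward compensator is the sum of the successive values of $\T\rho^+[y]$. By exchangeability, the backward process removes a uniform column at each step. Its compensator is the sum of the successive proportions of columns above $y$. Adding columns raises both $\mu$ and $\T\rho^+$. Adding rows likewise raises both $\rho$ and $\T\mu$. Up to errors $O(r^{-1/8})$, we therefore have
\begin{equation}\label{sandwich}
\T\rho^+_{m-k}[y]\le\mu[y]\le\T\rho^+_{m+k}[y],\qquad
s\T\mu_{n-k}[y]\le\rho[y]\le s\T\mu_{n+k}[y].
\end{equation}
The subscript shows which parameter has changed. If $n<k$, then $s=O(r^{-1/2})$ and we replace $n-k$ by $0$. The bounds are uniform in $y$. Indeed, the images under $\T$ have bounded densities, and Lemma \ref{crude} reduces the range of $y$ to $[-r^C,r^C]$, so a grid of polynomial size suffices.

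{\sl Step 3: tails.} We have $-\ln\E e^{-S_\mu}\le C\mu(\psi)$. So (\ref{gauge}) gives $\T\mu[-C]\ge c$, and (\ref{sandwich}) gives $\rho^+[-C]\ge c$. Hence $\T\rho^+[y]\le Ce^{-cy}$. Using $r$-tameness on the exceptional event, we see that $(X_j)_+$ is tame for columns. By Markov's inequality, $\int_{r^{1/16}}^\infty\mu[y]dy\le1/r$. Also $\mu[y]\le Ce^{-cy}+O(r^{-1/8})$ by (\ref{sandwich}).

As $\int\psi'(y)\mu[y]dy\ge1/2$, these bounds force $\mu[-C]\ge c$. Thus $\T\mu[y]\le Ce^{-cy}$, and $(X_i)_+$ is tame for rows. The negative parts are tame by (\ref{tamesum}).

{\sl Step 4: a closed equation.} Let $\|\zeta\|_0=\int\min(1,e^z)|\zeta[z]|\,dz$. For two measures with mass at least $c$ above $-C$, (\ref{deriv}) and (\ref{Gam}) give
\[
|\T\mu_1[y]-\T\mu_2[y]|\le C\min\big((1+e^y)\|\mu_1-\mu_2\|_0,\ e^{-cy}\big).
\]
So $\T$ is H\"older continuous from $\|\cdot\|_0$ to $\|\cdot\|_0$, and to the uniform norm on tails.

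The measures $\mu_{n\pm k}$ and $\mu_{m\pm k}$ are comparable with $\mu$ in the order, and they satisfy (\ref{gauge}). By (\ref{psi}) they are within $O(r^{-c})$ of $\mu$ in $\|\cdot\|_0$. The second half of (\ref{sandwich}) now gives $\|\rho-s\T\mu\|_0=O(r^{-c})$ for every close system. Inserting this in the first half,
\[
\|\mu-\U\mu\|_0=O(r^{-c}),\qquad\text{where }\U\mu=\T\big(s\T\mu+(1-s)\mu_*\big).
\]
The probability measure $\tilde\mu=\U\mu$ has exponential tails with uniform constants. It satisfies $\|\tilde\mu-\U\tilde\mu\|_0+|\tilde\mu(\psi)-1|=O(r^{-c})$.

{\sl Step 5: stability.} We give a quantitative version of a familiar uniqueness argument, which combines monotonicity with a conservation law (see \cite{Salez,Shkrob}). All measures are now probability measures with uniformly exponential tails. For their differences, a bound $O(r^{-c})$ with one of the weights $1$, $\psi'$, $\min(1,e^z)$ implies such a bound with the others.

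By the lower bound on (\ref{density}), there is a fixed unit interval $I$ such that $\Gamma_\mu(z,y)\ge c\min(1,e^z)$ for $y\in I$. If $\mu_1\ge\mu_2$, two applications of (\ref{deriv}) therefore give
\[
(\U\mu_1-\U\mu_2)[y]\ge cs\|\mu_1-\mu_2\|_0\,1_I(y).
\]
Define $\hat\mu$ by $\hat\mu[y]=\max(\tilde\mu[y],\mu_*[y])$, and let $a$ be the smaller of $\|\hat\mu-\tilde\mu\|_0$ and $\|\hat\mu-\mu_*\|_0$. Then $\U\hat\mu\ge\mu_*$, and
\[
(\U\hat\mu-\hat\mu)[y]\ge csa\,1_I(y)-|(\U\tilde\mu-\tilde\mu)[y]| .
\]
By (\ref{conserv}), $1=s(\T\hat\mu,\U\hat\mu)+(1-s)(\mu_*,\U\hat\mu)$. The last pairing is at least $1$, and $(\T\hat\mu,\hat\mu)=1$. So $s(\T\hat\mu,\U\hat\mu-\hat\mu)\le0$. This pairing integrates $(\U\hat\mu-\hat\mu)[y]$ against a weight that is at most $\theta$, and at least $c$ on $I$. Hence $sa=O(r^{-c})$.

H\"older continuity also gives $a\le\|\tilde\mu-\mu_*\|_0\le Cs^c$. Therefore $a=O(r^{-c})$. Since $(\hat\mu-\mu_*)(\psi)-(\hat\mu-\tilde\mu)(\psi)=O(r^{-c})$, both distances are $O(r^{-c})$. So $\|u\|_0+\|u'\|_0=O(r^{-c})$, and (\ref{sandwich}) converts this into (\ref{weaklaw}). \qed

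\section{Transfer operators}

\subsection{Proof of Lemma \ref{mixing}}\label{mixapp}

(a) Write $\Gamma=\Gamma_{\mu_*}$. We have
\begin{equation}\label{Lprime}
(Lg)'(x)=\theta\,\E\big[g(-\ln(S+e^x))-g(-\ln S)\big]=-\theta\int\Gamma(x,y)\,dg(y).
\end{equation}
So $L$ gains a derivative. By (\ref{Gam}), $\Gamma(x,y)\le C\mu_*[y]\sigma(x+y)\le C\psi'(x)$. Together with (\ref{psi}), this gives the first bound for $\ell=1,2$.

Since $L\psi=-\psi$, the kernel $P(x,dy)=\theta\Gamma(x,y)\psi'(y)\,dy/\psi'(x)$ is Markov, and $(Lg)'/\psi'=-P(g'/\psi')$. By (\ref{density}), the law $\psi'\mu_*/v$ is invariant. We claim that
\begin{equation}\label{doeblin}
c\,1_{[0,1]}(z)\,dz\le P^2(x,dz)\le Ce^{-c|z|}dz .
\end{equation}

For the upper bound, split according to the sign of the intermediate point $y$. For $y<0$ use $P(x,dy)\le C\psi'(y)dy$, and for $y\ge0$ use $\psi'(y)\ge c$. Both parts are at most $C(1+z_+)\mu_*[z]\psi'(z)\,dz$.

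For the lower bound, if $x\ge-1$ then $P(x,dy)\ge c\,dy$ on $[0,1]$. If $x<-1$ then
\[
\int_0^\infty\Gamma(x,y)\,dy\ge\E[\ln(1+e^{x+X});X>1]\ge c\psi'(x),
\]
so $P(x,[0,\infty))\ge c$. This proves (\ref{doeblin}). Doeblin's theorem now gives the convergence, and (\ref{Lprime}) extends it to higher derivatives.

(b) The function associated with $F^\gamma$ is $\gamma$ itself. By subtraction we may assume $\gamma=0$. By invariance of $\psi'\mu_*$, this remains true for $\cL F$. After replacing $F$ by $\cL F$, (\ref{psi}) shows that $f=\partial_bF/\psi'(b)$ and its derivatives in $a$ and $b'$ are polynomially bounded.

Realize the chain $P$ by the maps $z\mapsto z_1=-\ln(S+we^z)$. Here $(w,S)$ is drawn with density $|dz_1/dz|\,\psi'(z_1)/\psi'(z)$ with respect to $\nu\otimes{\rm law}(S)$. Let the same pairs $(w,S)$ drive $(a_\ell,b_\ell,b_\ell')$. Then
\[
\cL^\ell F(a,b,b')=(-1)^\ell\int_{b'}^b\psi'(z)\,\E_zf(a_\ell,z_\ell,b_\ell')\,dz .
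\]

Let $\Delta_k$ be the Lipschitz constant of the composition of the first $k$ maps. It does not increase with $k$. Two consecutive pairs $(w,S)$ in $[1/2,1]^2$ multiply it by at most $4/5$. By (\ref{doeblin}) this happens with conditional probability at least $c$ in every block of four steps. So $\E_z\Delta_k^2\le Ce^{-ck}$.

Take $k=\lfloor\ell/2\rfloor$. The increments of $a_i$ alternate in sign and decrease in modulus. Hence $|a_\ell-a_k|$ and $|b_\ell'-z_\ell|$ are at most $\Delta_k|b-b'|$. With an exponentially small error we may thus replace $f(a_\ell,z_\ell,b_\ell')$ by $f(a_k,z_\ell,z_\ell)$. Given the first $k$ steps, the mean of the latter is exponentially close to $\gamma(a_k)=0$. Therefore
\[
|\cL^\ell F|\le Ce^{-c\ell}|b-b'|(1+|a|+|b|+|b'|)^C .
\]
One more application of $\cL$ gives the stated bound. \qed

\subsection{Computation of the traces (Lemma \ref{spectral})}\label{traces}

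The functions $j_k$ and $\tilde\jmath$ are $O(e^x)$ at $-\infty$ and grow at most linearly. Also $e^{-G(x)}\le C\min(1,e^{-cx})$. So the operators are Hilbert--Schmidt. Let $\ell$ be even.

{\sl Rings.} The partition function of a ring is the trace of $\prod_i\left(\begin{smallmatrix}S_i&w_i\\1&0\end{smallmatrix}\right)$. Let $(x_i)$ be the periodic solution of $x_i=-\ln(S_i+w_ie^{x_{i+1}})$. Let $\eta\in(0,1)$ be the derivative of the composed map at its fixed point. The eigenvalues of the product are $e^{-\sum x_i}$ and $\eta e^{-\sum x_i}$, so
\[
\ln Z_{\rm ring}=\ln(1+\eta)-\sum_ix_i .
\]
The factor $\eta$ vanishes if any edge is removed. The difference $x_1-x_1|_{w_\ell=0}$ vanishes if any other edge is removed, and $w_\ell\,\partial x_1/\partial w_\ell=\eta/(1-\eta)$. By rotation symmetry,
\begin{equation}\label{ring}
[\ln Z_{{\rm ring},\ell}]=\int\E\Big(\ln(1+\eta)-\ell\,\ln\frac1{w_\ell}\,\frac\eta{1-\eta}\Big)\prod_i\nu(dw_i).
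\end{equation}

The next identities are versions of Mayer's trace formula \cite{Mayer}:
\begin{equation}\label{mayer}
\Tr A_k^\ell=\int\E\frac{\eta^k}{1-\eta}\prod_i\nu(dw_i),\qquad
\Tr\tilde AA_1^{\ell-1}=\int\ln\frac1{w_\ell}\,\E\frac\eta{1-\eta}\prod_i\nu(dw_i).
\end{equation}
To prove them, note that $j_k(x)=\int\sqrt{we^x}J_{2k-1}(2\sqrt{we^x})\,\nu(dw)$. The function $\tilde\jmath$ has the same form, with $k=1$ and an extra factor $\ln(1/w)$. First add $\epsilon>0$ to each $S_i$, so that Fubini's theorem applies. For fixed $S_i$ and $w_i$ we must compute the trace of the product of the Hilbert--Schmidt operators on $L^2(0,\infty)$ with kernels
\[
e^{-S_it/2}\sqrt{w_i}\,J_{2k-1}(2\sqrt{w_itt'})\,e^{-S_{i+1}t'/2}.
\]
Integration of the Bessel series gives
\[
\int_0^\infty\sqrt w\,J_{2k-1}(2\sqrt{wtt'})\,t'^{\,k-1/2}e^{-pt'}dt'=(w/p^2)^k\,t^{k-1/2}e^{-wt/p}.
\]
So the product sends $E_z(t)=t^{k-1/2}e^{-(S_1/2+z)t}$ to $\Psi'(z)^kE_{\Psi(z)}$, where $\Psi$ is the composition of the maps $z\mapsto w_i/(S_{i+1}+z)$. At the positive fixed point of $\Psi$ we have $\Psi'=\eta$. There the derivatives $\partial_z^pE_z$, $p\ge0$, span a dense subspace, by completeness of the Laguerre functions. On them the product is triangular, with diagonal $\eta^{k+p}$. Its trace is thus $\eta^k/(1-\eta)$. As $\epsilon\downarrow0$, the operators converge in Hilbert--Schmidt norm and $\eta$ increases. This proves (\ref{mayer}).

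It follows that $\Tr A_k^\ell$ decreases to $0$ in $k$. Since $\sum_kc_k\eta^k=(1-\eta)\ln(1+\eta)$, equation (\ref{ring}) becomes
\begin{equation}\label{ring2}
[\ln Z_{{\rm ring},\ell}]=\sum_kc_k\Tr A_k^\ell-\ell\,\Tr\tilde AA_1^{\ell-1}.
\end{equation}

{\sl Chains.} Put $\kappa(x)=\int(1-e^{-we^x})\nu(dw)$ and $f_x(y)=e^{-G(y)/2}\kappa(x+y)$. Then $\int f_x\,\mu_*(dx)=\hat G$, and Frullani's integral gives $H_0(x,x')=-\langle f_x,f_{x'}\rangle$. Comparing power series,
\begin{equation}\label{kappa}
\kappa(y-\ln p)=\int j_1(y+y')\exp(-pe^{y'})\,dy' .
\end{equation}
Hence $L$, acting on the index $x$, sends $f_x$ to $-A_1f_x$. Therefore
\begin{equation}\label{chain}
[\ln Z_{{\rm chain},\ell}]=(\mu_*\otimes\mu_*)(L^{\ell-2}H_0)=-\langle\hat G,A_1^{\ell-2}\hat G\rangle .
\end{equation}

By Lemma \ref{mixing}(a), $\langle A_1^jf_x,f_{x'}\rangle$ converges as $j\to\infty$ to a kernel of rank at most one. The $f_x$ span a dense subspace, because $\kappa''(x)=\theta e^xe^{-e^x}$ and the Laplace transform is injective. So the spectrum of $A_1$ lies in $(-1,1]$, and $1$ has multiplicity at most one.

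Averaging (\ref{kappa}) at $p=S$ gives $G(x)=\int j_1(x+y)e^{-G(y)}dy$. Integration by parts shows that $f_*=G'e^{-G/2}$ satisfies $A_1f_*=f_*$ and $\tilde Af_*=\hat G$. Moreover $\langle\hat G,f_*\rangle=\int GG'e^{-G}=1$. So $\langle\hat G,f_*\rangle^2=\langle f_*,\tilde Af_*\rangle$, and the eigenvalue $1$ cancels between (\ref{chain}) and the last term of (\ref{ring2}). This proves (\ref{Theta}). \qed

\section{Computation of the term $C_1$}\label{transfer}

Let $P_0$ be the law of $W_{ij}$ in section \ref{interp}, and $P_1$ the law of $e^{-Nl_{ij}/\theta}$. Give the entries of an $N\times N$ matrix the law $P_t=(1-t)P_0+tP_1$, independently. Let $K^0$ be the value of $K_{11}$ when the entry $(1,1)$ is set to zero. Then
\begin{equation}\label{lind}
\frac d{dt}\E\ln\operatorname{per}W=N^2\,\E\int\ln(1+wK^0)\,(P_1-P_0)(dw).
\end{equation}
We first show that, for each $t$, $\ln K^0$ converges in law to $\ln K$, with moments bounded uniformly in $t$ and $N$.

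Put $\alpha=\theta/N$. On $(0,1]$ the density $p$ of $P_0$ satisfies $wp(w)=\alpha P_0((0,w])$, by the Mecke formula. So $P_0((0,w])=c_\alpha w^\alpha$ there. The behaviour of the Laplace transform at infinity gives $c_\alpha=e^{-\gamma_E\alpha}/\Gamma(1+\alpha)=1-O(N^{-2})$, with Euler's constant and gamma function. In the exponential case $P_1((0,w])=w^\alpha$. In the flat case $P_1$ has density $\alpha/w$ on $[e^{-1/\alpha},1]$.

Truncate the entries from below at $e^{-\Lambda}$, with $\Lambda=N^{1/10}$. These formulas show that the chi-square divergence of the truncated $P_t$ from the truncated $P_0$ is $O(N^{-2})$. So the law of the truncated matrix has a density bounded in $L^2$ with respect to the case $t=0$.

At $t=0$, add an edge of weight $e^{-\Lambda}$ to every entry, and run the proof of Lemma \ref{crude}(a) with threshold $\Lambda$, where $k=1$. It shows that, outside an event of probability $e^{-N^c}$, setting the small entries to $0$ or to $e^{-\Lambda}$ gives permanents within a factor $1+o(1)$. The same holds for the minors of order $N-1$. This property depends only on the truncated matrix, so it holds for every $t$. On the exceptional event, all the logarithms involved are $N$-tame.

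By the Cauchy--Schwarz inequality, the tail bounds of Lemma \ref{crude}(a) and the last assertion of Proposition \ref{goldstone} therefore extend to every $t$, up to probabilities $e^{-N^c}$. Finally $1/K_{11}=W_{11}+1/K^0$, where $W_{11}$ is independent of $K^0$ and is below $e^{-\Lambda}$ with probability tending to one. This gives the claim on $K^0$.

Now let $g(w)=\ln(1+wK^0)$. Expanding in the intensity for $P_0$, and expanding the density of the costs for $P_1$, we get
\begin{align*}
P_0(g)&=\frac{\nu(g)}N+\frac1{2N^2}\iint\big[g(w+w')-g(w)-g(w')\big]\nu(dw)\nu(dw')+R_0,\\
P_1(g)&=\frac{\nu(g)}N+\frac{\chi\theta}{N^2}\int g(w)\ln w\;\nu(dw)+R_1,
\end{align*}
with $|R_0|+|R_1|\le CN^{-3}(1+|\ln K^0|)^4$. So the right side of (\ref{lind}) is bounded and tends to $C_1$. Integrating over $t$ gives $\E\ln Z_N-\Phi_0\to C_1$. \qed

\end{document}
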